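# What shapes can slow features take when behaviour is not reversible?

Claude

*Autonomous unpublished manuscript*

## Abstract

Seabrook and Wiskott (2024) showed that linear filtering slow feature analysis (LFSFA), applied to a one-hot encoded Markov chain, diagonalizes the average of the successor representation (SR) and its time reversal. For reversible chains, the outputs are Laplacian eigenvectors and the columns of this matrix have a single peak. This work determines how much of that structure survives without reversibility. In any gridworld arena, every finite orthonormal family of continuous zero-mean patterns, such as a hexagonal grid module, is uniformly approximated by the slowest outputs of some nearest-neighbour policy. This can be achieved either with exactly uniform occupancy or with a discount horizon proportional to the width of the grid. That horizon is optimal, because a nodal domain theorem is shown to hold for every ergodic chain at distances beyond the horizon. Moreover, the columns remain single-peaked up to a factor of two, and this factor is also optimal.

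## 1 Introduction

A representation learning method explains a spatial pattern only to the extent that it rules out other patterns. For spectral methods, such restrictions usually come from the theory of Laplacians. The first non-constant eigenvector divides an environment into two connected parts, and patterns with many separate fields can appear only later in the spectrum.

Slow feature analysis (SFA; Wiskott & Sejnowski, 2002) and the successor representation (SR; Dayan, 1993) have both been used to model place and grid cells (Franzius et al., 2007; Stachenfeld et al., 2017). Seabrook and Wiskott (2024) connected the two. For a one-hot encoded ergodic Markov chain, they proved that a variant of SFA with discounted time lags, called LFSFA, converges to the eigenvalue problem of $M_{\rm add}$, the average of SR and its time reversal. They illustrated this with a reversible random walk, for which the eigenvectors are grid-like and the columns are place-like.

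Their limit theorems do not require reversibility, and they inferred that LFSFA should match neural data about as well as SR does for directed policies too. They also noted that the grid-like fields inherit their symmetry from the boundary, and asked whether a modified method could give hexagonal fields. However, for non-reversible chains their theory establishes only that $M_{\rm add}$ has a real orthogonal eigenbasis. It leaves the shapes of the eigenvectors and columns open.

The current paper studies these shapes. Sections 2 and 3 introduce SR and SFA. Section 4 shows that the slowest outputs can approximate any continuous patterns, finds the order of the horizon needed for this, and gives a sharp bound for the columns. Section 5 discusses the scope of these results and their relation to earlier work. All proofs are in the appendices.

## 2 Successor Representation (SR)

### 2.1 Definition of SR

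Let $P$ be the transition matrix of an ergodic chain on a finite set $\mathcal S$, with stationary distribution $\pi$ and $\Pi={\rm diag}(\pi)$. Its time reversal is $P_{\rm rev}=\Pi^{-1}P^T\Pi$. For $\gamma\in(0,1)$, define

$$M=\sum_{k\ge0}\gamma^kP^k,\qquad M_{\rm rev}=\sum_{k\ge0}\gamma^kP_{\rm rev}^k,\qquad M_{\rm add}=\frac{M+M_{\rm rev}}2 .$$

The *horizon* is $H=1/(1-\gamma)$. It is convenient to work with

$$K=(1-\gamma)M_{\rm add}.$$

This is a stochastic matrix with positive entries, and it is self-adjoint for $\langle f,f'\rangle_\Pi=f^T\Pi f'$. Its eigenvalues are written $1=\kappa_0>\kappa_1\ge\kappa_2\ge\cdots$.

Two distinct states are *neighbours* if a transition between them is possible in at least one direction. Paths and distances in $\mathcal S$ refer to this undirected graph.

### 2.2 Gridworlds

An *arena* is a finite union of closed unit squares of the integer lattice that has connected interior. Rectangular open fields, multiple rooms and obstacles are all allowed.

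The *gridworld of resolution $L$* divides the arena into squares of side $1/L$ and has a state at the centre of each. The agent can stay where it is or move to a square that shares a side with the current one. A policy is identified with its transition matrix. It is called *exploring* if all of these options have positive probability, which implies ergodicity. A state on the boundary between two regions is counted in the region to its upper right.

## 3 Slow Feature Analysis (SFA)

### 3.1 Linear filtering

LFSFA (Blaschke et al., 2006; Seabrook & Wiskott, 2024) successively maximizes

$$\sum_{\tau=0}^{\tau_{\max}}\gamma^\tau\langle y_j(t)y_j(t+\tau)\rangle_t$$

over outputs with unit second moments and zero cross-moments. For a one-hot encoded trajectory, each output is a function on $\mathcal S$. As the trajectory length grows, the matrix of this problem converges to $M_{\rm add}$ with the sums truncated at $\tau_{\max}$ (Seabrook & Wiskott, 2024, Section 4.2.2).

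This paper takes $\tau_{\max}=\infty$. The *outputs* $y_0=1,y_1,y_2,\dots$ are therefore $\Pi$-orthonormal eigenvectors of $K$ with eigenvalues $\kappa_0,\kappa_1,\kappa_2,\dots$. Adding the zero mean constraint only removes $y_0$.

### 3.2 The reversible case

For a reversible chain, $K$ and $P$ have the same eigenvectors in the same order. These obey a discrete form of Courant's nodal domain theorem.

**Theorem 3.2.1.** *For a reversible ergodic chain and $j\ge1$, the set $\{y_j\ge0\}$ has at most $j$ connected components (proof: see Fiedler, 1975, applied to $\Pi^{1/2}P\Pi^{-1/2}$).*

In particular, the slowest non-constant output cannot consist of separate positive fields on a negative background. Even for non-reversible chains, the same restriction applies to ordinary SFA and to the symmetrized SR of Keck et al. (2024), since both have the eigenvectors of the reversible chain $(P+P_{\rm rev})/2$.

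## 4 Results

### 4.1 Long horizons

The first result shows that LFSFA is subject to no comparable restriction.

**Theorem 4.1.1.** *Let $g_1,\dots,g_J$ be continuous functions on an arena that have zero mean and are orthonormal with respect to normalized area, and let $\varepsilon>0$. There are constants $C$ and $L_0$ such that the following hold for every $L\ge L_0$.*

1. *For every $\gamma$ with $H\ge CL$, there is an exploring policy for which $\kappa_1,\dots,\kappa_J$ are simple and, with suitable signs,*
$$\max_{x\in\mathcal S}|y_j(x)-g_j(x)|\le\varepsilon\qquad(j=1,\dots,J).$$
2. *If $\gamma$ is sufficiently close to $1$, depending on $L$, then such a policy can be chosen with an exactly uniform stationary distribution.*

*(proof: see Appendix B)*

Three details are worth pointing out. Firstly, the approximation holds at every state, so separate fields of $g_j$ are not joined by thin channels in $y_j$. Secondly, part 2 shows that the effect does not depend on rarely visited states. Thirdly, because the eigenvalues are simple, the conclusion persists with error $2\varepsilon$ for nearby policies, for large finite $\tau_{\max}$, and almost surely for sufficiently long trajectories.

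The policy drives the agent around a one-way ring road that fills the arena. On such a road, the times spent in different stretches are independent. At long horizons, all zero-mean functions of position along the road therefore become equally slow. The road has several lanes, and the agent's lane retains a short memory. Small differences in dwell time between lanes then produce correlations of either sign between any two stretches, and these can break the tie in any desired way.

As an example, let $k_1,k_2,k_3$ be wave vectors of equal length at angles of $120^\circ$, and consider the hexagonal grids

$$h_{x_0}(x)=\sum_{i=1}^3\cos\big(k_i\cdot(x-x_0)\big).$$

These span a space of dimension six. After centring, choose an orthonormal basis of this space that begins with a multiple of the centred $h_0$. Theorem 4.1.1 then makes $y_1$ approximately a hexagonal grid, with any spacing and orientation and in any arena. Every translate of this grid is approximated by a linear combination of $y_0,\dots,y_6$.

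### 4.2 Short horizons

The next result shows that Theorem 3.2.1 does survive for fields that are far apart in comparison to the horizon. It needs no assumption on geometry or occupancy.

**Theorem 4.2.1.** *Consider any ergodic chain, integers $j,d\ge1$, and $\delta>0$. Let $U_0,\dots,U_j$ be sets of states at pairwise distance greater than $d$, each containing a state where $y_j>0$. If $y_j\le-\delta\max y_j$ outside their union, then*

$$d\le H\ln(1+2/\delta).$$

*(proof: see Appendix C)*

**Theorem 4.2.2.** *Let $j\ge1$ and let $g$ be continuous on an arena. Suppose that $\{g\ge0\}$ is a union of $j+1$ disjoint compact sets, each containing a point where $g>0$. Then there are $c,\varepsilon>0$ such that, for all large $L$, any discount factor and ergodic policy with $\max_{x\in\mathcal S}|y_j(x)-g(x)|\le\varepsilon$ must have $H\ge cL$ (proof: see Appendix C).*

For $j=1$, the hypothesis holds for every centred hexagonal grid whose spacing is small enough. The horizon in Theorem 4.1.1 is therefore optimal up to a constant that depends on the patterns and the accuracy. The nodal restriction on continuous patterns holds for every policy when $H/L\to0$, and every pattern becomes attainable when $H/L\to\infty$.

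### 4.3 Place-like columns

A column of $M$ has no local maximum other than its reference state. The columns of $M_{\rm add}$ keep a weaker form of this property.

**Theorem 4.3.1.** *For any ergodic chain and states $x,s$, there is a path from $x$ to $s$ on which every state $x'$ satisfies $K_{x's}\ge\frac12K_{xs}$ (proof: see Appendix D).*

**Theorem 4.3.2.** *Consider a rectangular arena. Let $U$ be a closed axis-parallel rectangle in its interior that covers a fraction $\rho$ of its area, let $q_1,\dots,q_r$ be distinct interior points outside $U$, and let $\varepsilon>0$. There are squares of side at most $\varepsilon$ centred at the $q_i$, disjoint from each other and from $U$, and a function $\phi$ that equals $1$ on $U$ and on these squares and takes values in $\{0,\frac12\}$ elsewhere, with the following property. For all large $L$, and all $\gamma$ sufficiently close to $1$ depending on $L$, some exploring policy with uniform stationary distribution satisfies:*

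1. *$|K_{xs}/K_{ss}-\phi(x)|\le\varepsilon$ for all states $x$ and all states $s$ in $U$,*
2. *$\kappa_1\ge1-\varepsilon$ and $\kappa_2\le\varepsilon$,*
3. *with a suitable sign, $y_1$ is within $\varepsilon$ of $(\phi-\rho)/\sqrt{\rho(1-\rho)}$ at every state.*

*(proof: see Appendix D)*

Part 1 says that a single column can have fields of nearly full height at any prescribed locations. Every path from such a field to $s$ drops to about half that height, so the constant $\frac12$ in Theorem 4.3.1 cannot be increased. For $\rho>\frac12$ and small $\varepsilon$, parts 2 and 3 give a slowest output with $r+1$ separate positive fields and a spectral gap close to $1$. Thus, the failure of Theorem 3.2.1 does not require nearly equal eigenvalues.

## 5 Discussion

### 5.1 Key contributions

The reality and orthogonality of the eigenvectors of $M_{\rm add}$ were established by Seabrook and Wiskott (2024, Theorem 2.3.4). Theorem 4.1.1 shows that no further restriction on continuous patterns holds for general policies, even in an open field with uniform occupancy. What remains is a nodal theorem beyond the horizon and a factor of two for the columns.

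The outputs also need not resemble any real eigenvector of SR. Such an eigenvector, if non-constant, satisfies $Pf=\lambda f$ with $\lambda<1$, so it has no positive local minimum. If $g_1$ has a strict positive local minimum and $\varepsilon$ is small, then on fine grids $y_1$ stays a fixed uniform distance from every real SR eigenvector of every ergodic policy in the same gridworld.

The policies of Theorem 4.1.1 are designed for the target patterns, and their spectral gaps can be very small. In part 1, occupancy is concentrated along curves. The theorem therefore limits what can be proved about LFSFA, but it does not show that natural behaviour produces hexagonal grids.

### 5.2 Relation to prior work

#### 5.2.1 Conceptual relations

Schüler et al. (2025) studied how goal-directed policies change the amplitudes of slow features. They considered ordinary SFA, to which the restriction of Section 3.2 still applies. Ollivier (2025) derived the undiscounted state-action analogue of $M_{\rm add}$ from an optimality criterion for successor features, and observed that its eigenvectors generally differ from Laplacian eigenvectors. The current paper determines how different they can be for chains on gridworld states. To the author's knowledge, neither prescribed eigenvectors nor nodal bounds have previously been obtained for this matrix.

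Hexagonal fields are known to arise from band-pass inputs combined with non-negativity (Dordek et al., 2016). Dorrell and Whittington (2026) argue that neither this approach nor SR eigenvectors yield realistic modules of translated grids. Theorem 4.1.1 uses neither ingredient, although it moves the burden of explanation to the policy.

#### 5.2.2 Technical relations

Solving an inverse spectral problem on a finite network, and then realizing that network in a larger space, follows Colin de Verdière (1987). Enciso and Peralta-Salas (2015) prescribed nodal sets of Laplacian eigenfunctions, necessarily within the limits of Courant's theorem. Appendix A is a quantitative form of the aggregation of nearly decomposable chains (Simon & Ando, 1961). Appendix C uses the test functions of the classical nodal domain argument (Fiedler, 1975; Davies et al., 2001). The main new ingredients are the multi-lane ring of Appendix B and the hitting time estimate of Appendix C.

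### 5.3 Future perspectives

Two questions remain open. Firstly, the smallest horizon needed under exactly uniform occupancy is not determined here, beyond the lower bound of order $L$. Secondly, Theorem 4.3.2 obtains a large spectral gap only with small fields, and it is unclear which fixed continuous patterns can be approximated while $\kappa_2/\kappa_1$ stays bounded away from $1$.

## Appendix A: Networks and policies

### A.1 Definitions

A *network* consists of finitely many *blocks* $b$, positive masses $p_b$ summing to $1$, and non-negative flows $\Phi_{bb'}$ between distinct blocks. The flows are required to be strongly connected and *balanced*, meaning that inflow equals outflow at each block. With $D={\rm diag}(p)$ and $\mathcal L={\rm diag}(\Phi\mathbf 1)-\Phi$, define

$$R=(I+D^{-1}\mathcal L)^{-1},\qquad R_{\rm rev}=(I+D^{-1}\mathcal L^T)^{-1},\qquad R_{\rm add}=\frac{R+R_{\rm rev}}2 .$$

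The first two are resolvents of irreducible Markov generators, so they are stochastic with positive entries. They are adjoint to each other for the inner product weighted by $p$.

A network is *drawn* in an arena if the arena is partitioned into axis-parallel polygons with connected interiors, one per block, such that block $b$ has area fraction $p_b$ and blocks joined by a flow share a boundary segment.

The lines through the sides of these polygons cut the arena into finitely many rectangles. Throughout, $L$ is large enough that each rectangle contains at least a $3\times3$ array of states. The states of each block are then connected, and blocks joined by a flow contain adjacent states. If a block is a simple polygon, the states along its boundary form a simple lattice cycle of length $O(L)$, called its *rim*.

Let $E$ extend a function on blocks to a function on states, and let $A$ take $\pi$-weighted averages over blocks. Note that $AE=I$. The symbol $\|\cdot\|_\infty$ denotes the maximum norm and its induced matrix norm.

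### A.2 Realizing a network

**Lemma A.2.1.** *Fix a network drawn in an arena.*

1. *If all blocks are simple polygons, there is $C_0$, independent of $L$ and $\gamma$, such that whenever $H\ge C_0L$ some exploring policy satisfies $\pi(b)=p_b$ for all $b$ and $\|K-ER_{\rm add}A\|_\infty\le C_0L/H$.*
2. *For fixed $L$, there are exploring policies with uniform $\pi$ such that $K\to ER'_{\rm add}A$ as $\gamma\to1$. Here $R'$ is defined with $p_b$ replaced by the fraction $p'_b$ of states in $b$, and $p'\to p$ as $L\to\infty$.*

*Proof.* Put $\theta=\gamma/(1-\gamma)=H-1$. A policy can be specified by a positive distribution $\pi$ and a balanced flow $F$ on lattice edges, through $P_{xx'}=F_{xx'}/\pi_x$ for $x\ne x'$. If these entries sum to less than $1$ in each row, the remainder is assigned to staying. Then $\pi$ is stationary, and $P_{\rm rev}$ corresponds to $F^T$.

*Lifting the flows.* For each pair with $\Phi_{bb'}>0$, fix one lattice edge from $b$ to $b'$, called a *door*. Decompose $\Phi$ into constant flows around simple directed cycles. Lift each cycle to a closed lattice walk that uses the doors and crosses each block along a simple path. The resulting flow $\widetilde\Phi$ is balanced, has entries bounded independently of $L$, and carries a total of $\Phi_{bb'}$ from $b$ to $b'$. Both parts use

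$$F=F^{\rm in}+\widetilde\Phi/\theta+F^{\rm bg}.$$

Here $F^{\rm in}$ is a balanced flow inside the blocks, and $F^{\rm bg}$ equals $\theta^{-2}\min_x\pi_x$ in both directions on every lattice edge.

*Construction for part 1.* Orient each rim, and let the lifted paths follow the rims in this direction. Let $d(x)$ be the lattice distance within its block from $x$ to the rim. For $x$ on the rim, let $x^+$ be the next rim state. Otherwise, let $x^+$ be an adjacent state of the block with $d(x^+)=d(x)-1$.

On block $b$, set $\pi_x=c_b\theta^{-d(x)}$, with $c_b$ chosen so that $\pi(b)=p_b$. For $\theta\ge L$ this gives $1/c_b=O(L)$. Let $F^{\rm in}$ carry $\pi_x/2$ from $x$ to $x^+$ for every $x$, and the same amount back if $x$ is off the rim. This flow is balanced.

The move $x\to x^+$ then has probability between $\frac12$ and $\frac12+O(L/\theta)$. All other moves away from $x$ have total probability $O(1/\theta)$, except at the boundedly many door states, where the bound is $O(L/\theta)$. The policy is thus well defined and exploring once $\theta/L$ is large.

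*Variation within a block.* Let $\|f\|_\infty\le1$ and $u=(1-\gamma)Mf$. Then $\|u\|_\infty\le1$ and

$$\sum_{x'}P_{xx'}(u_x-u_{x'})=(f_x-u_x)/\theta. \tag{1}$$

Hence $|u_x-u_{x^+}|$ is $O(L/\theta)$ at door states and $O(1/\theta)$ elsewhere. Iterating $x\mapsto x^+$ reaches a fixed rim state in $O(L)$ steps without repeating a state. Therefore, $u$ varies by $O(L/\theta)$ within each block.

*Averaging over a block.* Multiply (1) by $\theta\pi_x$ and sum over $x\in b$. Since $F$ is balanced, the internal edges cancel, leaving

$$p_b(Af-Au)_b=\theta\sum_{x\in b,\ x'\notin b}(F_{x'x}u_x-F_{xx'}u_{x'})=(\mathcal LAu)_b+O(L/\theta).$$

The contribution of $F^{\rm bg}$ is $O(1/\theta)$ and is included in the error. Thus $Au=RAf+O(L/\theta)$, and so $u=ERAf+O(L/\theta)$. The flow $F^T$ has the same form as $F$, with the rims reversed and $\Phi^T$ in place of $\Phi$. The same estimate therefore relates $M_{\rm rev}$ to $R_{\rm rev}$, and averaging proves part 1.

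*Part 2.* Take $\pi$ uniform, and let $F^{\rm in}$ equal $1/(8|\mathcal S|)$ in both directions on every edge inside a block. Constants may now depend on $L$, and the policy is well defined for large $\theta$. By (1), the graph Laplacian of each block maps $u$ to a vector of size $O(1/\theta)$. Since the blocks are connected, $u$ varies by $O(1/\theta)$ within each. The averaging step then applies with $p'$ in place of $p$. ∎

**Lemma A.2.2.** *Suppose that the $J+1$ largest eigenvalues $\mu_0,\dots,\mu_J$ of $R_{\rm add}$ are simple and positive, with $p$-normalized eigenvectors $f_0,\dots,f_J$. For the policies of Lemma A.2.1, $\kappa_0,\dots,\kappa_J$ are eventually simple and, with suitable signs, $\|y_j-Ef_j\|_\infty\to0$ for $j\le J$. The limit is $L/H\to0$ in part 1, and $\gamma\to1$ followed by $L\to\infty$ in part 2.*

*Proof.* In part 1, let $K_0=ER_{\rm add}A$ and $\eta=\|K-K_0\|_\infty$. The eigenvalues of $K_0$ are those of $R_{\rm add}$ together with zeros. Both $K$ and $K_0$ are self-adjoint, and $K-K_0$ has spectral radius at most $\eta$. By Weyl's inequality, their ordered eigenvalues differ by at most $\eta$, which gives simplicity.

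Let $y=y_j/\|y_j\|_\infty$, so that $\|K_0y-\mu_jy\|_\infty\le2\eta$. Since $K_0y$ is constant on blocks and $AK_0=R_{\rm add}A$,

$$\|y-EAy\|_\infty\le4\eta/\mu_j,\qquad\|(R_{\rm add}-\mu_jI)Ay\|_\infty\le2\eta .$$

As $\mu_j$ is a simple eigenvalue of a fixed matrix, $y$ is within $O(\eta)$ of a multiple of $Ef_j$. Normalizing proves the claim. In part 2, the same argument applies to $R'_{\rm add}$, whose simple eigenvalues and eigenvectors depend continuously on $p'$. ∎

## Appendix B: Long horizons

### B.1 A ring with prescribed eigenvectors

The *ring* with $N\ge4$ cells and $m$ lanes has blocks $(i,k)\in\mathbb Z_N\times\{1,\dots,m\}$. Up to a common factor $\beta/(Nm)$, its flows are $1$ from $(i,k)$ to $(i+1,k)$, and $m^2$ in both directions between $(i,k)$ and $(i,k+1)$ for $k<m$. Its masses are

$$p(i,k)=\frac{w(i,k)}{Nm},\qquad w=1+ta,\qquad\sum_ka(i,k)=0\ \text{ for all } i.$$

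Every cell therefore has mass $1/N$.

**Lemma B.1.1.** *Let $z_1,\dots,z_{N-1}$ be a basis of the zero-mean functions on $\mathbb Z_N$ that is orthonormal for the uniform distribution, and let $m=1+N(N+1)/2$. There is a function $a$ with the following property. For all small $t>0$ and then all large $\beta$, the $N$ largest eigenvalues of $R_{\rm add}$ are simple and positive. For $1\le j<N$, the normalized eigenvectors satisfy $f_j(i,k)\to z_j(i)$, with suitable signs, as $\beta\to\infty$ and then $t\to0$.*

*Proof.* **Step 1: removing the discount.** Let $(Su)(i)=u(i+1)$, let $\Lambda$ be the Laplacian of the path on $m$ vertices, and put

$$\mathcal L_0=(I-S)\otimes I+m^2I\otimes\Lambda .$$

Then $R=(I+\beta w^{-1}\mathcal L_0)^{-1}$, where functions act by multiplication. The constant function is the leading eigenvector of $R_{\rm add}$. On the complementary space $\{f:\sum wf=0\}$, the matrix $\beta R$ converges as $\beta\to\infty$ to the inverse $Z$ of $w^{-1}\mathcal L_0$. It therefore suffices to study the $N-1$ largest eigenvalues of the self-adjoint part of $Z$.

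Use the inner product $\langle v,v'\rangle=\frac1m\sum_{i,k}v(i,k)v'(i,k)$ and substitute $v=wf$. The eigenvalues in question are the stationary values of

$$\lambda=\frac{\langle v,u\rangle}{\langle v,w^{-1}v\rangle},\qquad\text{where }\mathcal L_0u=v\text{ and }\sum v=0. \tag{2}$$

Neither the numerator nor the constraint depends on $t$.

**Step 2: the numerator.** The eigenvectors of $m^2\Lambda$ are $\psi_0=1$ and $\psi_l(k)=\sqrt2\cos(\pi l(k-\frac12)/m)$ for $1\le l<m$. The eigenvalues are $0$ and $\omega_l=4m^2\sin^2(\pi l/2m)\ge4$. Expand $v=\sum_lv^{(l)}\otimes\psi_l$, and likewise $u$.

For $l=0$, the equation is $(I-S)u^{(0)}=v^{(0)}$. Since $S$ is orthogonal,

$$v^{(0)}\cdot u^{(0)}=\tfrac12|(I-S)u^{(0)}|^2=\tfrac12|v^{(0)}|^2 .$$

For $l\ge1$, one has $v^{(l)}\cdot u^{(l)}=v^{(l)}\cdot G_lv^{(l)}$, where $G_l$ is the symmetric part of

$$\big((1+\omega_l)I-S\big)^{-1}=\sum_{n\ge0}(1+\omega_l)^{-n-1}S^n .$$

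All entries of $G_l$ are positive, and its spectral norm is at most $1/\omega_l\le\frac14$. Consequently, $Y_l=I-2G_l$ is positive definite, and

$$\Gamma_l=Y_l^{-1}-I=\sum_{n\ge1}(2G_l)^n$$

has strictly positive entries. Let $Y$ act as $0$ on mode $0$ and as $Y_l$ on mode $l\ge1$. Then

$$2\langle v,u\rangle=\langle v,(I-Y)v\rangle. \tag{3}$$

**Step 3: choosing the masses.** Write $a=\sum_{l\ge1}\alpha_l\otimes\psi_l$ and define

$$B=\sum_{l\ge1}{\rm diag}(\alpha_l)\,\Gamma_l\,{\rm diag}(\alpha_l).$$

The vectors $\alpha_l$ can be chosen so that $B=B^*+\sigma I$ for some $\sigma$, where $B^*=\frac1N\sum_j(N-j)z_jz_j^T$.

To see this, assign a separate mode $l$ to each pair $i<i'$. Set $\alpha_l(i)=1$ and $\alpha_l(i')=B^*_{ii'}/(\Gamma_l)_{ii'}$, with zeros elsewhere. This produces all the off-diagonal entries. Assign each of the remaining $N$ modes to a single cell $i$, and support $\alpha_l$ on that cell. Such a mode adds an arbitrary non-negative amount to $B_{ii}$, so the diagonal can be matched when $\sigma$ is large.

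It follows that $Bz_j=\xi_jz_j$ with $\xi_j=\sigma+N-j$.

**Step 4: the limit $t\to0$.** Fix $c>\xi_1$. Write $v=v_0+tv_1$, where $v_0=z\otimes\psi_0$ with $\sum z=0$, and $v_1$ lies in the modes $l\ge1$. Consider the following quadratic forms in $(z,v_1)$:

$$\mathcal D_t=\langle v,w^{-1}v\rangle,\qquad\mathcal N_t=t^{-2}\big\langle v,\big[(1+ct^2)w^{-1}-I+Y\big]v\big\rangle .$$

By (2) and (3), $\mathcal N_t/\mathcal D_t=(1+ct^2-2\lambda)/t^2$.

The function $av_0=\sum_{l\ge1}(\alpha_lz)\otimes\psi_l$ has no component in mode $0$, so $\langle v_0,av_0\rangle=0$. Expanding $w^{-1}=1-ta+t^2a^2+O(t^3)$ therefore gives $\mathcal D_t\to\mathcal D_0=|z|^2$ and

$$\begin{aligned}\mathcal N_t\to\mathcal N_0&=\langle v_1,Yv_1\rangle-2\langle av_0,v_1\rangle+\langle av_0,av_0\rangle+c|z|^2\\&=\big\langle v_1-Y^{-1}av_0,\;Y(v_1-Y^{-1}av_0)\big\rangle+z\cdot(cI-B)z ,\end{aligned}$$

where $Y^{-1}$ is taken on the modes $l\ge1$.

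The form $\mathcal N_0$ is positive definite, so the associated matrices satisfy $\mathcal N_t^{-1}\mathcal D_t\to\mathcal N_0^{-1}\mathcal D_0$. The non-zero eigenvalues of the limit are the distinct positive numbers $1/(c-\xi_j)$, with eigenvectors given by $z=z_j$ and $v_1=Y^{-1}av_0$.

For small $t$, the eigenvalues of $\mathcal N_t^{-1}\mathcal D_t$ are the positive numbers $t^2/(1+ct^2-2\lambda)$, which are ordered in the same way as $\lambda$. By continuity of simple eigenvalues and their eigenvectors, the $N-1$ largest stationary values of (2) are simple and satisfy

$$\lambda_j=\tfrac12+\tfrac12t^2\xi_j+o(t^2)>0 .$$

Their eigenvectors $f_j=w^{-1}(v_0+tv_1)$ converge to $z_j\otimes\psi_0$. ∎

### B.2 Drawing the ring

**Lemma B.2.1.** *Divide an arena into $N$ square cells of side $1/q$, with $q$ even. For any $m$ and $a$, and all small $t$, the ring can be drawn with simple polygons so that the blocks $(i,1),\dots,(i,m)$ partition cell $i$. The numbering of the cells does not depend on $m$, $a$ or $t$.*

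*Proof.* Group the cells into $2\times2$ squares, choose a spanning tree of these groups, and walk around the tree. This standard construction (e.g. Gabriely & Rimon, 2001) gives a closed tour that visits each cell once, with consecutive cells sharing a side. Number the cells along the tour, and number the lanes from left to right in the direction of travel.

It suffices to cut each cell into consecutive lanes of the required areas so that, on both the entry and the exit side, lane $k$ covers a neighbourhood of the point at fraction $(k-\frac12)/m$ from the left.

If the entry and exit sides are opposite, use parallel strips. Their relative widths tend to $1/m$ as $t\to0$, so the condition holds.

Otherwise, identify the cell with $[0,1]^2$ so that the two sides meet at the origin. For $1\le k<m$, let $\nu_k$ be the required total area of the $k$ lanes nearest the origin. For small $t$, one has $k/m<\sqrt{\nu_k}<1$. Define

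$$W_k=[0,k/m]^2\cup[(m-k)\eta,\,h_k]^2 .$$

For small $\eta>0$, one can choose $h_k$ near $\sqrt{\nu_k}$ so that $W_k$ has area exactly $\nu_k$. Each $W_k$ lies in the relative interior of the next. Their boundaries inside the cell are therefore disjoint simple arcs from $(0,k/m)$ to $(k/m,0)$, and these arcs cut out the required lanes. ∎

### B.3 Proof of Theorem 4.1.1

The cell averages of $g_1,\dots,g_J$ have zero mean and converge uniformly to these functions as $q\to\infty$. For a large even $q$, Gram–Schmidt orthonormalization therefore gives zero-mean orthonormal functions $z_1,\dots,z_J$ that are constant on cells and uniformly within $\varepsilon/3$ of the $g_j$. Extend them to an orthonormal basis of the zero-mean functions on the cells.

Apply Lemma B.1.1. Fix $t$ small and then $\beta$ large, so that each $f_j$ is uniformly within $\varepsilon/3$ of $z_j$ and Lemma B.2.1 applies. The network and its drawing are now fixed, independently of $L$ and $\gamma$.

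By Lemmas A.2.1 and A.2.2, there are exploring policies with simple $\kappa_1,\dots,\kappa_J$ and $\|y_j-Ef_j\|_\infty\le\varepsilon/3$ whenever $L$ and $H/L$ are large enough. For large $L$ and $\gamma$ close enough to $1$, the same lemmas provide such policies with uniform $\pi$. The triangle inequality gives both claims. ∎

## Appendix C: Short horizons

### C.1 Proof of Theorem 4.2.1

Scale $y=y_j$ so that $\max y=1$. Write $y=f_0+\dots+f_j-f_-$, where $f_i$ is the positive part of $y$ restricted to $U_i$ and $f_-=\max(-y,0)$. The $f_i$ are non-zero, and all of these functions have disjoint supports. Suppose for a contradiction that

$$\delta(\gamma^{-d}-1)>2. \tag{4}$$

Start the chain at $x\in U_i$, and let $T$ be the first time at which it enters $\bigcup_{l\ne i}U_l$. Then $d<T<\infty$ almost surely. At the times $T-d,\dots,T-1$, the chain is within distance $d$ of that union but has not yet entered it. It is therefore outside all the sets, including $U_i$, and so $f_-\ge\delta$ at these times. Consequently,

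$$(1-\gamma)(Mf_-)(x)\ge\delta\,\mathbb E_x[\gamma^{T-d}-\gamma^T]>2\,\mathbb E_x[\gamma^T]\ge2(1-\gamma)\sum_{l\ne i}(Mf_l)(x).$$

The last step holds because $\sum_{l\ne i}f_l$ is at most $1$ and vanishes along the trajectory before time $T$. The same argument applies to the reversed chain. Averaging the two inequalities and pairing with $f_i$ gives

$$\langle f_i,Kf_-\rangle_\Pi>2\sum_{l\ne i}\langle f_i,Kf_l\rangle_\Pi. \tag{5}$$

Define the symmetric matrix $Q_{il}=\langle f_i,(K-\kappa_jI)f_l\rangle_\Pi$. Its off-diagonal entries equal $\langle f_i,Kf_l\rangle_\Pi\ge0$. Since $(K-\kappa_jI)y=0$, its $i$-th row sum equals $\langle f_i,Kf_-\rangle_\Pi$. By (5), $Q_{ii}>\sum_{l\ne i}Q_{il}$, so $Q$ is positive definite.

By the min-max principle, $K$ then has at least $j+1$ eigenvalues strictly larger than $\kappa_j$, which is impossible. Hence (4) fails, and

$$d/H\le d\ln(1/\gamma)\le\ln(1+2/\delta).\qquad∎$$

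### C.2 Proof of Theorem 4.2.2

Let the compact sets be $Z_0,\dots,Z_j$, at mutual Euclidean distance at least $3\sigma>0$. Let $U_i$ consist of the states at Euclidean distance less than $\sigma$ from $Z_i$. By compactness, there is $\delta_0>0$ such that $g\le-2\delta_0$ at all points at distance at least $\sigma$ from every $Z_i$. Choose $\varepsilon\le\delta_0$ smaller than each $\max_{Z_i}g$.

For large $L$, each $U_i$ contains a state where $g>\varepsilon$, and hence $y_j>0$. Outside these sets, $y_j\le-\delta_0$. Since each move has length $1/L$, Theorem 4.2.1 applies with $d=\lfloor\sigma L\rfloor$ and $\delta=\delta_0/(\max g+\varepsilon)$. It gives $H\ge\lfloor\sigma L\rfloor/\ln(1+2/\delta)$. ∎

## Appendix D: Place-like columns

### D.1 Proof of Theorem 4.3.1

By symmetry between the chain and its reversal, assume that $M_{xs}\ge(M_{\rm add})_{xs}$. For $x'\ne s$,

$$0<M_{x's}=\gamma\sum_{x''}P_{x'x''}M_{x''s},$$

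so $x'$ has a neighbour with a strictly larger entry in this column. Repeated ascent from $x$ must therefore end at $s$. Along this path,

$$(M_{\rm add})_{x's}\ge\tfrac12M_{x's}\ge\tfrac12M_{xs}\ge\tfrac12(M_{\rm add})_{xs}.\qquad∎$$

### D.2 Proof of Theorem 4.3.2

Choose a simple axis-parallel arc that leaves the middle of a side of $U$, passes straight through each $q_i$, and otherwise avoids $U$ and the boundary of the arena. For small $\eta>0$, thicken it to a thin band with area fraction at most $\eta^3$. Cut out squares $Q_i$ that are centred at the $q_i$ and narrower than the band.

The arc divides the rest of the band into two connected blocks $V_1$ and $V_2$. Let $W$ be the remainder of the arena, which is also connected. Each of $V_1$ and $V_2$ borders $U$, $W$ and every $Q_i$. Set $\phi=1$ on $U$ and the $Q_i$, $\phi=\frac12$ on $V_1$ and $V_2$, and $\phi=0$ on $W$.

Define a network whose masses are the area fractions and whose flows are

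$$\eta\ \text{ around }\ U\to V_1\to W\to V_2\to U,\qquad\eta^2\ \text{ around each }\ U\to V_1\to Q_i\to V_2\to U .$$

Let $\|f\|_\infty\le1$ and $u=Rf$, so that $\|u\|_\infty\le1$ and $\mathcal Lu=D(f-u)$. The blocks $U$ and $W$ have masses bounded below and outflows $O(\eta)$. Hence $u_U=f_U+O(\eta)$ and $u_W=f_W+O(\eta)$. The other blocks have masses at most $\eta^3$, so their equations give

$$u_{V_1}=u_W+O(\eta),\qquad u_{V_2}=u_U+O(\eta),\qquad u_{Q_i}=u_{V_2}+O(\eta).$$

Reversing the flows exchanges the roles of $V_1$ and $V_2$. Averaging the two cases gives

$$R_{\rm add}f=f_U\,\phi+f_W\,(1-\phi)+O(\eta). \tag{6}$$

For large $L$, this also holds for $R'_{\rm add}$. By part 2 of Lemma A.2.1, column $s$ of $K$ converges as $\gamma\to1$ to a positive multiple of $ER'_{\rm add}\mathbf 1_U=\phi+O(\eta)$. This proves part 1.

As $\eta\to0$, the map in (6) converges to a projection of rank two. Two eigenvalues of $R_{\rm add}$ therefore tend to $1$ and the others tend to $0$. The eigenvalue $1$ is simple, so the second eigenvalue is also simple for small $\eta$. Weyl's inequality, used as in Lemma A.2.2, gives part 2.

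Finally, let $f$ be the second eigenvector of $R_{\rm add}$, scaled so that $\|f\|_\infty=1$. By (6), $f=f_U\phi+f_W(1-\phi)+o(1)$. Since $f$ has zero mean, $\rho f_U+(1-\rho)f_W=o(1)$. After normalization and a choice of sign, $f$ therefore converges to $(\phi-\rho)/\sqrt{\rho(1-\rho)}$. Fixing $\eta$ small and applying Lemma A.2.2 with $J=1$ proves part 3. ∎
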